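# Counting the Principal Components of the Hopfield Model: Harmonic Thresholds and Power Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference with the Hopfield model matches each attractive pattern with one large eigenvalue of the correlation matrix. We ask how many large eigenvalues $p$ attractive patterns can actually produce in a system of $N$ spins, with arbitrary fields and perfect sampling. For one pattern with components $\xi_i^2\le\beta$ the answer is exact: $n$ eigenvalues can diverge with $N$ if and only if $\beta\ge 1+\frac12+\dots+\frac1n$. The same harmonic numbers are the thresholds above which $n+1$ states can coexist. For fixed $p\ge2$ and $\sum_\mu(\xi_i^\mu)^2\le\beta$, at most $O(\log^{p-1}N)$ eigenvalues exceed 2, and this order is attained when $\beta>p$. For unrestricted amplitudes, the $k$th eigenvalue of the covariance matrix is at most $1+500\,N/k^{1+1/p}$. For fixed $p$ this power law is attained up to a constant factor, for $k$ up to order $N^{p/(p+1)}$, by patterns with components much smaller than $\sqrt N$. The extremal models are finely tuned.

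## I. Introduction

A common way to estimate how many collective variables drive a large system is to count the eigenvalues of its correlation matrix that stand out from the rest. The estimate is only as good as the correspondence between those eigenvalues and the underlying interactions.

For binary variables, Cocco, Monasson and Sessak [1] established such a correspondence within the Hopfield model, an Ising model whose coupling matrix is built from a few patterns. To lowest order in their expansion, Maximum Likelihood inference turns each retained eigenvalue $\lambda>1$ into one attractive pattern. They also examine a strong pattern with two opposite ferromagnetic states. The eigenvector is then a nonlinear function of the pattern, but there is still one large eigenvalue. We ask the converse question: *how many large eigenvalues can $p$ attractive patterns create?*

Several related facts are known. Eigenvalues of order $N$ signal the coexistence of states [2]. The covariance is bounded when the couplings have spectral width below one [3]. Beyond that regime, low-rank models can be decomposed into mixtures by discretizing the space of overlaps [4], which does not give a sharp count. In psychometrics, one latent variable is known to produce several "difficulty factors" in binary data [5], but there its distribution is free. In the Hopfield model that distribution is fixed by the patterns and the fields, and this constraint is the subject of the present work.

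With one uniform pattern the model is the Curie–Weiss ferromagnet in a site-dependent field. Two-valued fields give a tricritical point at inverse temperature $\beta=3/2$ [6], and further multicritical points have been studied for three-valued fields [7]. We are not aware of a determination, over all fields, of the temperature at which a given number of states first becomes possible.

We show that these inverse temperatures are the harmonic numbers $1,\frac32,\frac{11}6,\dots$, and that they fix the number of eigenvalues that one pattern can make diverge. For several patterns of large enough bounded amplitude, the maximal number grows as a power of $\log N$. For unbounded amplitudes it grows as a power of $N$.

Section II defines the model and states the results. Section III constructs the extremal models. Section IV counts the stationary points of the one-pattern model, and Section V derives the upper bounds. Section VI concludes. A lemma on Laplace integrals is proved in the Appendix.

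## II. Definitions and main results

### A. Hopfield model and correlation matrix

The spins $\sigma_i=\pm1$, $i=1,\dots,N$, have distribution

$$P[\sigma]\propto\exp\Big[\sum_i h_i\sigma_i+\frac1{2N}\sum_{\mu=1}^p\Big(\sum_i\xi_i^\mu\sigma_i\Big)^2\Big].\tag{1}$$

This is the model of [1] without repulsive patterns. We write $\xi_i=(\xi_i^1,\dots,\xi_i^p)$, and say that the model has *strength at most $\beta$* if $|\xi_i|^2\le\beta$ for all $i$. The fields are arbitrary real numbers.

Let $m_i=\langle\sigma_i\rangle$ and $d_i=1-m_i^2$. The covariance and correlation matrices are

$$\chi_{ij}=\langle\sigma_i\sigma_j\rangle-m_im_j,\qquad \Gamma_{ij}=\frac{\chi_{ij}}{\sqrt{d_id_j}}.$$

Averages are exact, which corresponds to perfect sampling. Eigenvalues $\lambda_k(\cdot)$ are listed in decreasing order. The positive constants $C,c$ may depend on $p$, $\beta$ and the integer $n$ below, but not on $N$, the patterns or the fields.

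A Gaussian transformation introduces a variable $q\in\mathbb R^p$ with density proportional to $e^{-NU(q)}$, where

$$U(q)=\frac{|q|^2}2-\frac1N\sum_i\log\frac{\cosh(h_i+\xi_i\cdot q)}{\cosh h_i}.\tag{2}$$

Given $q$, the spins are independent with means $T_i(q)=\tanh(h_i+\xi_i\cdot q)$. The local minima of the potential $U$ are the mean-field states. By the law of total covariance,

$$\chi=\operatorname{diag}\langle1-T_i^2\rangle+\operatorname{Cov}T(q).\tag{3}$$

Since $d_i\le1$, we get

$$\lambda_k(\Gamma)\ge\lambda_k(\chi)\ge\lambda_k(\operatorname{Cov}T).\tag{4}$$

If the strength is at most $\beta$, then $|U(q)-|q|^2/2|\le\sqrt\beta\,|q|$. Hence, with $R=4\sqrt\beta$ and for any fixed $a$,

$$\big\langle e^{a|q|}\,\mathbf 1_{|q|>R}\big\rangle=O(e^{-cN}).\tag{5}$$

### B. One pattern of bounded amplitude

Let $H_n=1+\frac12+\dots+\frac1n$.

**Theorem 1.** *Consider models with $p=1$ and strength at most $\beta$.*

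*(a) If $n\ge0$ and $\beta<H_{n+1}$, every such model has $\lambda_{n+1}(\Gamma)\le C$.*

*(b) If $n\ge1$ and $\beta=H_n$, then for all large $N$ some model has $\lambda_k(\Gamma)\ge cN^{1-k/(n+1)}$ for $k=1,\dots,n$.*

*(c) If $n\ge1$ and $\beta>H_n$, then for all large $N$ some model has $\lambda_n(\Gamma)\ge cN$.*

*(d) For $n\ge1$, there is a model whose potential has at least $n+1$ local minima if and only if $\beta>H_n$.*

The largest number of eigenvalues that can diverge with $N$ is therefore the largest $n$ with $H_n\le\beta$. It grows like $e^{\beta-\gamma}$, where $\gamma$ is Euler's constant. For components bounded by $1.3$, $2$ and $3$, it equals $2$, $30$ and $4549$, respectively.

### C. Several patterns of bounded amplitude

**Theorem 2.** *Fix $p\ge2$ and consider models of strength at most $\beta$, with $N\ge2$.*

*(a) At most $C(\log N)^{p-1}$ eigenvalues of $\Gamma$ exceed 2.*

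*(b) If $\beta>p$, then for all large $N$ there is a model with zero fields in which at least $c(\log N)^{p-1}$ eigenvalues of $\Gamma$ exceed $\sqrt N$.*

Thus two patterns with components of order one can already produce an unbounded number of principal components.

### D. Patterns of arbitrary amplitude

**Theorem 3.** *(a) For all $p,N,k\ge1$, and all patterns and fields,*

$$\lambda_k(\chi)\le1+\frac{500\,N}{k^{1+1/p}}.$$

*The same bound holds for $\Gamma$ with $N$ replaced by $\sum_i1/d_i$.*

*(b) For each $p\ge1$ there is $c>0$, depending only on $p$, such that for all large $N$ some model of strength at most $2pN^{1/(p+1)}$ has*

$$\lambda_k(\chi)\ge\frac{cN}{k^{1+1/p}}\qquad\text{for }1\le k\le cN^{p/(p+1)}.$$

For fixed $p$, the maximal number of eigenvalues of $\chi$ above 2 is thus of order $N^{p/(p+1)}$. The pattern components in (b) are $O(N^{1/(2p+2)})$, far below $\sqrt N$.

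The exponent is familiar from the widths of classes of threshold ridge functions [8], and (a) follows quickly from Haussler's packing bound [9]. The point of (b) is that a Gibbs measure of rank $p$ can realize this exponent.

## III. Three extremal models

### A. Model A: one pattern and Legendre fields

Gaussian quadrature was used by Ellis and Newman [10] to build critical points of high order from a suitable single-spin distribution. Here the spins are binary, and we apply the idea to the fields.

Choose $y_0\in\mathbb R$, weights $\mu_1,\dots,\mu_n>0$ and distinct reals $u_1,\dots,u_n$. Set $\beta'=\sum_j\mu_j$ and

$$W(y)=\frac{y^2}2-y_0y-\sum_{j=1}^n\mu_j\log\cosh(y-u_j).$$

In Model A all $\xi_i$ equal $\sqrt{\beta'}$. The spins form $n$ groups of sizes $N\mu_j/\beta'+O(1)$, and the field on group $j$ is $y_0-u_j$. With $y=y_0+\sqrt{\beta'}q$, we have $T_i=\tanh(y-u_j)$ on group $j$. The density of $y$ is proportional to

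$$\exp\big[-NW(y)/\beta'+O(1+|y|)\big].\tag{6}$$

For $a\in\mathbb R^n$ put $\phi_a(y)=\sum_ja_j\tanh(y-u_j)$. Testing (4) on vectors that are constant on each group shows that, for any subspace $E\subset\mathbb R^n$ of dimension $k$,

$$\lambda_k(\Gamma)\ge cN\min_{a\in E,\,|a|=1}\operatorname{Var}\phi_a(y).\tag{7}$$

If $a\ne0$, then $\phi_a$ is a nonconstant rational function of $e^{2y}$ of degree at most $n$. It therefore takes each value at most $n$ times on the real line, counted with multiplicity.

**The multicritical point.** Let $P_n$ be the Legendre polynomial with $P_n(1)=1$. The standard relations

$$(1-s^2)P_n'=n(P_{n-1}-sP_n),\qquad(1-s^2)P_{n-1}'=n(sP_{n-1}-P_n)$$

give $(1-s^2)(P_nP_{n-1})'=n(P_{n-1}^2-P_n^2)$. Dividing by $n(1-s^2)$, integrating and summing over $n$, we obtain

$$\frac12\int_{-1}^1\frac{1-P_n(s)^2}{1-s^2}\,ds=H_n.\tag{8}$$

Let $s_j$ and $\omega_j$ be the nodes and weights of $n$-point Gauss–Legendre quadrature, and choose

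$$y_0=0,\qquad\tanh u_j=s_j,\qquad\mu_j=\frac{\omega_j}{2(1-s_j^2)}.\tag{9}$$

The integrand in (8) is a polynomial of degree $2n-2$, so the quadrature is exact and $\beta'=H_n$. For $n=2$ this is the tricritical point of [6]. For $n=3$, a fraction $8/33$ of the spins have zero field and the others have $\tanh^2h_i=3/5$.

Put $x=\tanh y$. We have $\tanh(y-u_j)+s_j=x(1-s_j^2)/(1-s_jx)$, and $\sum_j\mu_js_j=0$ by symmetry. Therefore

$$W'(y)=\frac x2\Big[\int_{-1}^1\frac{ds}{1-sx}-\sum_j\frac{\omega_j}{1-s_jx}\Big].$$

By the remainder formula for Gaussian quadrature, the bracket is a positive constant times $x^{2n}(1-\eta x)^{-2n-1}$, for some $\eta\in(-1,1)$. Hence $W$ has a unique minimum at $0$, where $W-W(0)$ vanishes to order exactly $2n+2$.

Let $\delta=N^{-1/(2n+2)}$. By (6), the density of $y/\delta$ is bounded below on $[-1,1]$. The map from $a$ to the Taylor coefficients of $\phi_a$ of degrees $1,\dots,n$ is invertible, by the bound on multiplicities above. Let $E$ be the subspace on which the coefficients of degrees $k+1,\dots,n$ vanish. For unit $a\in E$ and large $N$,

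$$\operatorname{Var}\phi_a\ge c\,\delta^{2k}-C\delta^{2n+2}\ge c'\delta^{2k}.$$

With (7), this proves Theorem 1(b).

**Coexistence.** We now perturb the $2n+1$ parameters in (9). The derivatives of $W'$ with respect to them are nonzero multiples of $1$, $\tanh(y-u_j)$ and $\operatorname{sech}^2(y-u_j)$. A nontrivial combination of these is a nonzero rational function of $e^{2y}$ of degree at most $2n$, so it cannot vanish to order $2n+1$. The map from the parameters to $(W'(0),\dots,W^{(2n+1)}(0))$ thus has invertible Jacobian.

Consider the divided differences of $W$ of orders $1,\dots,2n+1$ at the successive nodes $0,0,\epsilon,\epsilon,\dots,n\epsilon,n\epsilon$. They are smooth in $\epsilon$ and in the parameters, and reduce to Taylor coefficients at $\epsilon=0$. By the implicit function theorem, for small $\epsilon$ they all vanish at some parameters close to (9). Then

$$W(y)-W(0)=G(y)\prod_{j=0}^n(y-j\epsilon)^2.$$

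The factor $G$ is a divided difference of order $2n+2$, and is positive on a fixed neighbourhood of $0$. Outside that neighbourhood $W>W(0)$, by continuity and quadratic growth. So $W$ has $n+1$ nondegenerate global minima. Given $\beta>H_n$, we fix $\epsilon>0$ so small that $\beta'<\beta$.

By (6), each minimum carries a probability bounded away from zero. No $\phi_a$ with $a\ne0$ takes the same value at all $n+1$ of them. Hence $\operatorname{Var}\phi_a\ge c|a|^2$ for large $N$, which proves Theorem 1(c). The minima survive the rounding of the group sizes, which proves the "if" part of (d).

### B. Model B: a sphere of states

A finite set on the sphere $S^{p-1}$ is a *$\tau$-design* if it averages every polynomial of degree at most $\tau$ exactly. For $p\ge2$, Bondarenko, Radchenko and Viazovska [11] proved that a $\tau$-design with $A$ points exists for every $A\ge C_p\tau^{p-1}$.

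Model B has zero fields and $\xi_i=\sqrt\beta\,\theta_i$, where $\theta_1,\dots,\theta_N$ is a $\tau$-design with $\tau\ge cN^{1/(p-1)}$. Random isotropic patterns would break the rotation symmetry through their fluctuations [12]. The design prevents this.

For $|q|\le R$, the functions $\log\cosh(\sqrt\beta\,\theta\cdot q)$ and $\tanh(\sqrt\beta\,\theta\cdot q)$ are approximated within $Ce^{-c\tau}$ by polynomials in $\theta$ of degree $\tau/2$. So on this ball $NU$ differs by $o(1)$ from $N\bar U(|q|)$, where

$$\bar U(r)=\frac{r^2}2-\mathbb E\log\cosh(\sqrt\beta\,rs)$$

and $s$ is one coordinate of a uniform point of the sphere. As $\bar U''(0)=1-\beta/p<0$, some fixed shell $r_0\le|q|\le R$ with $r_0>0$ has probability at least $1/2$ for large $N$. On that shell the law of $q$ is within a factor 2 of a rotation-invariant measure.

Let $Y=\sum_lY_l$ be a sum of spherical harmonics of odd degrees $l\le L\le\tau/2$, with mean square 1 on the sphere. Set $v_i=Y(\theta_i)$, so that $|v|^2=N$. On the shell, the Funk–Hecke formula gives

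$$\frac1N\sum_iv_iT_i(q)=\sum_l\gamma_l\,Y_l(q/|q|)+O(e^{-c\tau}),\qquad\gamma_l=\mathbb E[\tanh(bs)G_l(s)].\tag{10}$$

Here $b=\sqrt\beta|q|$, and $G_l$ is the orthogonal polynomial of degree $l$ for the law of $s$, with $G_l(1)=1$.

To bound $\gamma_l$ from below, use the expansion

$$\tanh(bs)=\frac2b\sum_{j\ge0}\operatorname{Re}\frac1{s-ia_j},\qquad a_j=\frac{\pi(j+\frac12)}b.$$

Orthogonality and parity give

$$\mathbb E\frac{G_l(s)}{s-ia}=\frac1{G_l(ia)}\,\mathbb E\frac{G_l(s)^2}{s-ia}=\frac{ia}{G_l(ia)}\,\mathbb E\frac{G_l(s)^2}{s^2+a^2}.$$

For odd $l$ this is real, with sign $(-1)^{(l-1)/2}$ for every $a>0$. So $|\gamma_l|$ is at least the contribution of $j=0$. We have $|G_l(ia_0)|\le C^l$, because $|G_l|\le1$ on $[-1,1]$. Also $\mathbb EG_l^2$ is the inverse of the dimension of the space of harmonics of degree $l$. Hence $|\gamma_l|\ge e^{-Cl}$, uniformly on the shell.

Each $T_i$ has mean zero, so (3) and (10) give

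$$\frac{v^T\chi v}{|v|^2}\ge cNe^{-2CL}-CNe^{-c\tau}.$$

This exceeds $\sqrt N$ when $L$ is a small multiple of $\log N$. The admissible $Y$ span a space of dimension at least $cL^{p-1}$. This proves Theorem 2(b).

### C. Model C: a flat potential

Let $w=N^{-1/(p+1)}$. In this subsection constants depend only on $p$, and $\varepsilon$ denotes any quantity bounded by $Ce^{-c/w}$. Such quantities absorb powers of $N$.

Take a design $\Theta\subset S^{p-1}$ of degree $\lceil10/w\rceil$ with $A\le Cw^{1-p}$ points; for $p=1$ take $\Theta=\{\pm1\}$. Put $M=\lfloor N/A\rfloor\ge cw^{-2}$ and $N'=AM\ge N/2$. Let $b$ run over the midpoints of $M$ equal subintervals of $[-1,1]$. Model C has one spin for each pair $(\theta,b)$, with

$$\xi=\theta\sqrt{\frac{pN}{N'w}},\qquad h=-\frac bw.$$

The remaining spins have $\xi=0$ and $h=0$. In the variable $x=q\sqrt{pNw/N'}$,

$$T_{\theta,b}=\tanh\frac{\theta\cdot x-b}w,\qquad NU=\sum_{\theta\in\Theta}V(\theta\cdot x),$$

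where

$$V(a)=\frac{Ma^2}{2w}-\sum_b\log\frac{\cosh((a-b)/w)}{\cosh(b/w)}.$$

We use the following consequence of Poisson summation. Suppose $F$ is analytic and exponentially decaying in the strip $|\operatorname{Im}b|\le w$, with integral of $|F|$ at most $N^C$ on the boundary lines. Then its sum over any lattice of spacing $2/M$ is $\frac M2\int F$, up to an error $N^{C'}e^{-\pi Mw}\le\varepsilon$.

Apply this to the sum in

$$V''(a)=\frac Mw-\frac1{w^2}\sum_b\operatorname{sech}^2\frac{a-b}w.$$

We find $V''\ge-\varepsilon$ everywhere, and $|V''|\le\varepsilon$ on $[-\frac12,\frac12]$. Moreover $V$ is even, $V(0)=0$, and $V(a)\ge\frac Mw(a^2/2-|a|)$. It follows that

- $|NU|\le\varepsilon$ on the ball $\mathcal B=\{|x|\le\frac12\}$;
- $NU\ge-\varepsilon$ for $|x|\le4p$;
- $NU\ge N'|x|/w$ for $|x|\ge4p$.

Thus the density of $x$ is at least $c$ on $\mathcal B$.

Define $(\mathcal Kf)_i=\int fT_i\,dx$ on the functions $f\in L^2(\mathcal B)$ with zero integral. The density bound gives $\operatorname{Cov}T\succeq c\,\mathcal K\mathcal K^*$. It is therefore enough to bound $|\mathcal Kf|^2$ from below on a space of dimension $k$.

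Let $\|f\|_2=1$, and write $F_\theta(b)=\int f(x)\tanh\frac{\theta\cdot x-b}w\,dx$. Since $\int f=0$, this function decays like $e^{-2(|b|-1/2)/w}$ for $|b|>\frac12$. Hence

$$\sum_bF_\theta(b)^2\ge\frac M2\int F_\theta^2-\varepsilon.$$

For $K\le1/w$ and $|\kappa|\le K$, its Fourier transform satisfies

$$|\hat F_\theta(\kappa)|=\frac{\pi w\,|\hat f(\kappa\theta)|}{|\sinh(\pi\kappa w/2)|}\ge\frac{|\hat f(\kappa\theta)|}K.$$

Expanding $e^{i\kappa\theta\cdot(x-x')}$ in its Taylor series shows that $|\hat f(\kappa\theta)|^2$ is within $\varepsilon$ of a polynomial in $\theta$ of degree $\lceil10/w\rceil$. We may thus replace the average over $\Theta$ by the average over the sphere. Plancherel's identity and polar coordinates give

$$|\mathcal Kf|^2\ge cNK^{-p-1}\int_{|\zeta|\le K}|\hat f(\zeta)|^2\,d\zeta-\varepsilon.\tag{11}$$

Place $k+1$ disjoint copies of a smooth bump in $\mathcal B$, rescaled to a diameter of order $k^{-1/p}$. Their combinations with zero integral form a space of dimension at least $k$, on which $\|\nabla f\|_2\le Ck^{1/p}\|f\|_2$. At least half of $\|\hat f\|_2^2$ then lies in $|\zeta|\le K=2Ck^{1/p}$. The condition $K\le1/w$ holds for $k\le cN^{p/(p+1)}$. Equations (11) and (4) prove Theorem 3(b).

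## IV. Stationary points of the one-pattern potential

We first show that a pattern with unequal components acts like a uniform pattern in a broader field. For $0<a<1$,

$$\tanh(ay)=\int\tanh(y-u)\,\frac{\sin\pi a}{\pi(\cosh2au+\cos\pi a)}\,du.$$

Indeed, the kernel is a probability density with Fourier transform $\sinh(\pi\kappa/2)/[a\sinh(\pi\kappa/2a)]$. This is the ratio of the transforms of $a\operatorname{sech}^2(ay)$ and $\operatorname{sech}^2y$, and the limits of the two sides at infinity agree.

Apply this identity with $a=|\xi_i|/\sqrt\beta$ and $y=\sqrt\beta\,q$, translating to account for $h_i$. For any one-pattern model of strength at most $\beta$, we obtain a positive measure $\mu$ such that

$$\sqrt\beta\,U'(q)=y-\int\tanh(y-u)\,\mu(du),\qquad\mu(\mathbb R)\le\beta.\tag{12}$$

**Lemma 1.** *Let $\mu$ be a finite positive measure on $\mathbb R$, and let $n\ge1$. Suppose that*

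$$\Phi(y)=y-y_0-\int\tanh(y-u)\,\mu(du)$$

*has real zeros $y_1,\dots,y_{2n+1}$, counted with multiplicity. Then $\mu(\mathbb R)\ge H_n$. The inequality is strict unless these zeros all coincide.*

*Proof.* Translations preserve the form of $\Phi$, so we may assume $\sum_jy_j=0$. Put $z_j=e^{2y_j}$ and $z=e^{2u}$, and define

$$\psi(u)=1-P_n(\tanh u)^2\,\frac{(z+1)^{2n+1}}{\prod_j(z+z_j)}.$$

By convexity of $y\mapsto\log(z+e^{2y})$, the last fraction is at most 1. It is strictly smaller unless all the $y_j$ vanish. Hence

$$1-P_n(\tanh u)^2\le\psi(u)\le1.\tag{13}$$

Since $\tanh u=(z-1)/(z+1)$, the function $\psi$ is rational in $z$ with denominator $\prod_j(z+z_j)$. It vanishes at $z=\infty$, and also at $z=0$ because $\prod_jz_j=1$. Partial fractions give

$$\psi(u)=\mathcal L\Big[\frac{2e^{2y}}{e^{2y}+z}\Big].$$

Here $\mathcal L$ acts on functions of $y$. It is a linear combination of values and derivatives at the points $y_j$, of orders below their multiplicities. In particular $\mathcal L\Phi=0$.

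Setting $z=0$ shows that $\mathcal L[1]=0$, and so $\psi(u)=\mathcal L[\tanh(y-u)]$. From $\int[\tanh(y-u)+\tanh u]\,du=2y$ we get $\mathcal L[y]=\frac12\int\psi\,du$. The equation $\mathcal L\Phi=0$ now reads $\int\psi\,d\mu=\frac12\int\psi\,du$. By (13) and (8),

$$\mu(\mathbb R)\ge\int\psi\,d\mu=\frac12\int\psi\,du\ge\frac12\int\big[1-P_n(\tanh u)^2\big]du=H_n.$$

The second inequality is strict unless the zeros coincide. ∎

If $U$ has $n+1$ local minima, then $U'$ has $2n+1$ distinct zeros. Lemma 1 and (12) give $\beta>H_n$, which completes the proof of Theorem 1(d).

## V. Upper bounds on the spectrum

### A. Reduction to an approximation problem

Let $f_i(q)=[T_i(q)-T_i(0)]/\sqrt{d_i}$, and let $\Sigma$ be the covariance matrix of the $f_i$. Since $\langle1-T_i^2\rangle\le d_i$, equation (3) gives

$$\lambda_k(\Gamma)\le1+\lambda_k(\Sigma).\tag{14}$$

Let $\mathcal F$ be a space of functions of $q$ that contains the constants and has dimension at most $k+1$. Orthogonal projection on $\mathcal F$ splits $\Sigma$ into a matrix of rank at most $k$ and a positive semidefinite remainder. Therefore

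$$\sum_{j>k}\lambda_j(\Sigma)\le\sum_i\min_{r\in\mathcal F}\big\langle(f_i-r)^2\big\rangle.\tag{15}$$

The same statements hold for $\chi$, with $d_i$ replaced by 1.

Suppose now that the strength is at most $\beta$. By (5),

$$d_i\ge\langle\operatorname{sech}^2(h_i+\xi_i\cdot q)\rangle\ge c\operatorname{sech}^2h_i.$$

We also have

$$f_i(q)=\frac{\sinh(\xi_i\cdot q)}{\sqrt{d_i}\,\cosh h_i\,\cosh(h_i+\xi_i\cdot q)}.$$

So $f_i$ is holomorphic on the tube $\mathcal T=\{z\in\mathbb C^p:|\operatorname{Im}z|<\pi/(4\sqrt\beta)\}$, where

$$|f_i(z)|\le Ce^{\sqrt\beta|z|}.\tag{16}$$

This bound is uniform in the fields.

### B. One pattern

We need an estimate for Laplace measures that holds even when wells merge or compete as $N$ grows. It is proved in the Appendix.

**Lemma 2.** *Let $I$ be a compact interval, let $U_l\to U$ in $C^\infty(I)$, and let $\Lambda_l\to\infty$. Let $\nu_l$ be the probability measure on $I$ with density proportional to $e^{-\Lambda_lU_l}$. Suppose $U-\min U$ vanishes only at finitely many interior points, to finite orders $2k_1,\dots,2k_r$. Let $d\ge\sum_jk_j$. Then, along a subsequence, there are monic polynomials $\Pi_l$ of degree $d$, with all their zeros in $I$, such that $\Lambda_l\int\Pi_l^2\,d\nu_l$ is bounded.*

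Suppose that Theorem 1(a) fails. There is then a sequence of models with $\lambda_{n+1}(\Gamma)\to\infty$. Their sizes $N$ diverge, since $\operatorname{tr}\Gamma=N$.

Pass to a subsequence along which the measures in (12) converge weakly on $[-\infty,\infty]$. The potentials then converge in $C^\infty$ on $I=[-R,R]$ to a nonconstant analytic function $U$. Its minima are interior, because $U(\pm R)>0=U(0)$. Mass at infinity contributes only a constant to (12), so $\sqrt\beta\,U'$ has the form of Lemma 1, with $\mu(\mathbb R)\le\beta<H_{n+1}$. Hence $U'$ has at most $2n+2$ real zeros.

Let $2k_1,\dots,2k_r$ be the orders of the global minima. Together with the maxima between them, they account for at least

$$\sum_j(2k_j-1)+(r-1)=2\sum_jk_j-1$$

zeros of $U'$. Thus $\sum_jk_j\le n+1$. Along a further subsequence, Lemma 2 provides monic polynomials $\Pi$ of degree $n+1$ with $\langle\Pi^2\mathbf 1_I\rangle\le C/N$.

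Let $r_i$ be the Hermite interpolant of $f_i$ at the zeros of $\Pi$, of degree at most $n$. By (16), its coefficients are bounded, and $|f_i-r_i|\le C|\Pi|$ on $I$. Using (5) outside $I$, we get

$$\sum_i\langle(f_i-r_i)^2\rangle\le C.$$

Equations (14) and (15) now bound $\lambda_{n+1}(\Gamma)$, a contradiction. This proves Theorem 1(a).

The fields are essential in Theorem 1(b, c). When they vanish, a limiting $U'$ is odd, and is either equal to $q$ or strictly convex on $(0,\infty)$ with $U''''(0)>0$. It has at most three zeros, so the same proof gives $\lambda_2(\Gamma)\le C$ for every fixed $\beta$.

### C. Several patterns

Let $g=\partial U/\partial q_1$. Integration by parts gives

$$N\langle g^2\rangle=\langle\partial g/\partial q_1\rangle\le1.\tag{17}$$

So $q$ stays close to the hypersurface $g=0$. We use this to remove one dimension from the approximation problem.

Every such $g$ is holomorphic on $\mathcal T$ and satisfies $|g(z)-z_1|\le\sqrt\beta$ there. By Montel's theorem, the closure $\mathcal G$ of this family is compact for locally uniform convergence. No member of $\mathcal G$ vanishes identically in $z_1$ when $z'=(z_2,\dots,z_p)$ is fixed and real.

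Fix $g_0\in\mathcal G$ and a real point $a$ with $|a|\le R$. Choose a closed polydisc $D_1\times D'\subset\mathcal T$ centred at $a$, such that $g_0$ has no zero on $\partial D_1\times D'$. For all $g$ near $g_0$ and all $z'\in D'$, the function $g(\cdot,z')$ has the same number $s$ of zeros in $D_1$. These zeros stay at distance at least $c$ from $\partial D_1$, and $|g|\ge c$ on that circle.

Let $\Pi(\cdot,z')$ be the monic polynomial with these zeros. Its coefficients are holomorphic in $z'$. We have $|\Pi|\ge c$ on the circle, and $|\Pi|\le C|g|$ on the polydisc by the maximum principle. Weierstrass division gives

$$f_i=\Pi\,Q_i+\sum_{l<s}R_{il}(z')\,z_1^l,$$

where the remainder is the Cauchy integral

$$\frac1{2\pi i}\oint_{\partial D_1}\frac{f_i(\zeta,z')}{\Pi(\zeta,z')}\,\frac{\Pi(\zeta,z')-\Pi(z_1,z')}{\zeta-z_1}\,d\zeta.$$

This formula and (16) bound the holomorphic functions $R_{il}$ uniformly. The maximum principle then bounds $Q_i$.

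Truncate the Taylor series of $R_{il}$ to degree less than $L$ in each variable. On the polydisc of half the size we obtain polynomials $r_i$, in a fixed space of dimension $sL^{p-1}$, with

$$|f_i-r_i|\le C\big(|g|+2^{-L}\big).$$

At real points we may take real parts.

Finitely many of the smaller polydiscs cover the ball $|q|\le R$. They serve all $g$ in one neighbourhood of $g_0$, and finitely many such neighbourhoods cover $\mathcal G$. The constants are therefore uniform over all models. Apply (15) to the resulting piecewise polynomials, extended by zero outside the ball, together with the constants. By (5), (16) and (17),

$$\sum_{j>CL^{p-1}}\lambda_j(\Sigma)\le C\big(1+N4^{-L}\big).$$

For $L=\lceil\log N\rceil$ the right side is bounded. So at most $C(\log N)^{p-1}$ eigenvalues of $\Sigma$ exceed 1, and (14) proves Theorem 2(a).

### D. Arbitrary amplitudes

We use Haussler's theorem [9]. In a class of sets of VC dimension at most $p$, and for any probability measure, a family whose pairwise symmetric differences have measure greater than $\epsilon\in(0,1]$ has at most $e(p+1)(2e/\epsilon)^p$ members.

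Consider the sets $A_q=\{(i,s):s\le h_i+\xi_i\cdot q\}$. They are the nonnegativity sets of an affine family of functions of dimension at most $p$, so their VC dimension is at most $p$ [13].

Put $\alpha_i=1$ when treating $\chi$, and $\alpha_i=1/d_i$ when treating $\Gamma$. Let $\Omega=\sum_i\alpha_i$. Draw $i$ with probability $\alpha_i/\Omega$, and independently draw $s$ with distribution function $(1+\tanh s)/2$. The measure of $A_q\triangle A_{q'}$ is then

$$\frac1{2\Omega}\sum_i\alpha_i\,|T_i(q)-T_i(q')|.$$

Take $\epsilon=4e^2l^{-1/p}$, where $l\ge1$ is an integer. Since $(e(p+1))^{1/p}\le2e$, a maximal separated family has at most $l$ members; this is trivial if $\epsilon>1$. Assigning each $q$ to its nearest member $q'$ partitions $\mathbb R^p$ into at most $l$ cells, on which

$$\sum_i\alpha_i\big(T_i(q)-T_i(q')\big)^2\le4\epsilon\,\Omega.$$

Apply (15) to the functions that are constant on each cell:

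$$\sum_{j\ge l}\lambda_j(\Sigma)\le16e^2\,\Omega\,l^{-1/p}.$$

With $l=\lceil k/2\rceil$ we get

$$\lambda_k(\Sigma)\le\lambda_{2l-1}(\Sigma)\le16e^2\,\Omega\,l^{-1-1/p}\le64e^2\,\Omega\,k^{-1-1/p}.$$

As $64e^2<500$, equation (14) proves Theorem 3(a).

## VI. Conclusion

Counting large eigenvalues can overestimate the number of attractive patterns, even with perfect sampling. For a single pattern of strength at most $\beta$, no second eigenvalue can diverge when $\beta<3/2$. A further one becomes possible at each harmonic number. With several patterns, or with growing amplitudes, the discrepancy is unbounded. The spectrum still constrains the rank, since Theorem 3(a) bounds $p$ from below in terms of any eigenvalue $\lambda_k(\chi)>1$.

These are worst-case results. The models of Section III are tuned to criticality or coexistence, and do not contradict the single-state analysis of [1]. The constants in Theorems 1(a) and 2(a) come from compactness and are not explicit. The power law in Theorem 3 is shown to be sharp for the covariance matrix; for $\Gamma$ the upper bound also involves the magnetizations.

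Three questions remain open here. The first is the maximal count for $p\ge2$ and $\beta\le p$. The second is whether repulsive patterns change the harmonic thresholds. The third is how many of the additional components survive when the fields and patterns are drawn at random from the tuned distributions.

## Appendix: Proof of Lemma 2

We argue by induction on $k=\max_jk_j$, passing to subsequences freely.

Monic polynomials of fixed degree with zeros in $I$ are uniformly bounded on $I$. We may therefore take $d=\sum_jk_j$. Outside small disjoint intervals around the minima, $\nu_l$ has mass $O(e^{-c\Lambda_l})$. It suffices to treat the conditional measure on each interval and to multiply the resulting polynomials. So assume that there is one minimum $a$, of order $2k$, and that $c\le U_l^{(2k)}\le C$ on $I$.

Let $b_l\to a$ be the zero of $U_l^{(2k-1)}$. Define

$$\delta_l=\max\Big(\Lambda_l^{-1/2k},\ \max_{1\le j\le2k-2}|U_l^{(j)}(b_l)|^{1/(2k-j)}\Big),$$

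where the inner maximum is omitted if $k=1$. Then $\delta_l\to0$. Rescale by setting

$$V_l(y)=\delta_l^{-2k}\big[U_l(b_l+\delta_ly)-U_l(b_l)\big],\qquad S_l=\Lambda_l\delta_l^{2k}\ge1.$$

Under $\nu_l$, the variable $y=(q-b_l)/\delta_l$ has density proportional to $e^{-S_lV_l}$. If $\tilde\Pi$ is monic of degree $k$, so is $\Pi(q)=\delta_l^k\tilde\Pi(y)$, and $\Lambda_l\langle\Pi^2\rangle=S_l\langle\tilde\Pi^2\rangle$.

The derivatives of $V_l$ at $0$ of orders $1,\dots,2k-2$ are bounded by 1. The derivative of order $2k-1$ vanishes at $0$, and $c\le V_l^{(2k)}\le C$. Hence $V_l(y)\ge c'y^{2k}$ for $|y|\ge\rho$ in its domain, for some fixed $\rho$. Along a subsequence, $V_l$ converges in $C^\infty$ on compact sets to a polynomial $Q$ of degree $2k$. This polynomial has positive leading coefficient, no term of degree $2k-1$, and $Q(0)=0$.

If $S_l$ is bounded along a subsequence, then so is $S_l\langle y^{2k}\rangle$, and we take $\tilde\Pi=y^k$. This always happens when $k=1$, which starts the induction.

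Otherwise $S_l\to\infty$. For large $l$, the inner maximum determines $\delta_l$, so $Q$ has a nonzero coefficient of some degree between $1$ and $2k-2$. Since the coefficient of degree $2k-1$ vanishes, $Q-\min Q$ is not a multiple of any $(y-b)^{2k}$. Its real zeros therefore have orders less than $2k$, with sum at most $2k$. They lie in $(-\rho,\rho)$.

The induction hypothesis on $[-\rho,\rho]$ gives monic polynomials $\tilde\Pi_l$ of degree $k$, with zeros in that interval, such that $S_l\langle\tilde\Pi_l^2\mathbf 1_{|y|\le\rho}\rangle$ is bounded. The normalizing integral $\int e^{-S_lV_l}$ is at least $c/S_l$. The region $|y|>\rho$ thus contributes at most

$$CS_l^2\int_{|y|>\rho}y^{2k}e^{-c'S_ly^{2k}}\,dy\longrightarrow0.$$

For large $l$ the zeros of the corresponding $\Pi_l$ lie in $I$, which completes the proof. ∎

## References

[1] S. Cocco, R. Monasson and V. Sessak, *High-dimensional inference with the generalized Hopfield model: principal component analysis and corrections*, Phys. Rev. E **83**, 051123 (2011); arXiv:1104.3665.

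[2] J. Sinova, G. Canright and A. H. MacDonald, Phys. Rev. Lett. **85**, 2609 (2000).

[3] R. Bauerschmidt and T. Bodineau, J. Funct. Anal. **276**, 2582 (2019).

[4] F. Koehler, H. Lee and A. Risteski, *Sampling approximately low-rank Ising models: MCMC meets variational methods*, Proceedings of COLT (2022).

[5] R. P. McDonald and K. S. Ahlawat, Br. J. Math. Stat. Psychol. **27**, 82 (1974).

[6] A. Aharony, Phys. Rev. B **18**, 3318 (1978).

[7] M. Kaufman, P. E. Klunzinger and A. Khurana, Phys. Rev. B **34**, 4766 (1986).

[8] J. W. Siegel and J. Xu, *Sharp bounds on the approximation rates, metric entropy, and n-widths of shallow neural networks*, Found. Comput. Math. **24**, 481 (2024).

[9] D. Haussler, J. Combin. Theory Ser. A **69**, 217 (1995).

[10] R. S. Ellis and C. M. Newman, Z. Wahrsch. Verw. Gebiete **44**, 117 (1978).

[11] A. Bondarenko, D. Radchenko and M. Viazovska, Ann. of Math. **178**, 443 (2013).

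[12] A. Bovier, A. C. D. van Enter and B. Niederhauser, J. Stat. Phys. **95**, 181 (1999).

[13] R. S. Wenocur and R. M. Dudley, Discrete Math. **33**, 313 (1981).
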